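# A Second-Moment Proof of Asymptotic Normality for Estimators of Nonadditive Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Matzkin's theorem that the kernel estimator of a nonadditive random function is consistent and asymptotically normal at a point. The setting is hers: i.i.d. data, a smooth and compactly supported density that is positive at the point of interest, and a compactly supported kernel of any order. The estimated distribution function need not be monotone, and any solution of the estimating equation may be chosen. One weighted Cauchy–Schwarz inequality replaces both the functional Delta method and the uniform convergence theory for kernel density estimators, with the same lower bound on the bandwidth. The centered normal limit requires distinct conditioning points and negligible bias. The original proof uses both conditions, although the working paper's statement does not fully impose them. We show that both are necessary.

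**Keywords:** nonseparable models, conditional quantiles, higher order kernels, asymptotic normality

## 1. Introduction

When an unobservable taste or productivity term enters an economic model, the outcome is seldom additive in it. Matzkin (2001, 2003) showed that the model $Y=m(X,\varepsilon)$, with $m$ strictly increasing in $\varepsilon$, can still be estimated without parametric assumptions. Under independence and a normalization, each value of $m$ is a conditional quantile of $Y$, at a level given by a second conditional distribution function. Her main result, Theorem 2 of the 2001 paper, states that the kernel version of this composition is consistent and asymptotically normal.

The difficult step is the inversion of the estimated distribution function. A kernel of order greater than two takes negative values, so this function may cross a given level several times. One has to locate all the crossings and then control the estimator at a random argument.

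In this paper, we do both with a single inequality. Let $\hat g-g$ be the error of the density estimator as a function of the outcome, and let $N$ be the sample size. For fixed $c$, Lemma 1 below gives

$$\Big|\int_c^y(\hat g-g)\Big|\le o_p(1)\,\Big(|y-c|+\frac1N\Big)\qquad\text{simultaneously for all }y.$$

Its proof uses only the mean and variance of $\hat g$ at a single point. Inserting it in the estimating equation gives a formula from which both consistency and the limiting distribution can be read. The only substantial result that we quote is the Lindeberg–Feller central limit theorem.

We know of three earlier routes to results of this kind.

1. Matzkin expands the quantile functional and bounds the remainder. She then applies a Delta method in the manner of Aït-Sahalia (1994) and Newey (1994), together with Newey's uniform convergence lemma for kernel density estimators.
2. A shorter route is familiar from the literature on kernel conditional quantiles, which includes Samanta (1989) and Berlinet, Gannoun and Matzner-Løber (2001). One proves consistency, applies the Mean Value Theorem, and controls the estimated density at the intermediate point by uniform convergence. See, for example, Theorem 3 and Proposition 2 in Dabo-Niang and Thiam (2010). This is the closest argument to ours. At the bandwidths allowed here, the standard proof of that uniform convergence needs a grid, a continuity estimate between grid points, and an exponential inequality. We need none of these.
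3. The classical argument for sample quantiles (Serfling (1980)) rewrites an event about the quantile as an event about the distribution function. Merai (2026) has recently applied it to kernel estimators. It is elementary, but it relies on a monotone estimator and so does not cover the kernels in Matzkin's theorem.

The ingredients of our proof have precedents. Bounding a remainder by the distance to the true value plus a small constant is an idea found in Huber (1967) and Pakes and Pollard (1989). Inserting a weight before applying Cauchy–Schwarz is a standard way of proving Hardy-type inequalities. The moment calculations for kernel averages are also standard (see Newey (1994) and Matzkin's Appendix B). Our contribution is the observation that one particular weight gives the required bound at the cost of a factor $\ln N$, which is exactly what Matzkin's bandwidth condition allows.

Section 2 describes the model. Section 3 presents the estimators, the inequality, and the counterparts of Matzkin's Theorems 1 and 2. Her separate results on derivatives and on multivariate unobservables are not treated. Section 4 compares the statements, and Section 5 summarizes. Appendix A proves the theorems, and Appendix B proves the elementary kernel bounds.

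## 2. The Model

Let $Y=m(X,\varepsilon)$, where $X\in R^L$, the scalar $\varepsilon$ is independent of $X$, and $m$ is strictly increasing in $\varepsilon$. Then

$$F_{Y|X=x}(m(x,e))=\Pr\big(m(x,\varepsilon)\le m(x,e)\big)=F_\varepsilon(e).$$

Each of Matzkin's specifications supplies a point $\tilde x$ at which $\tilde e=m(\tilde x,e)$ is known. For instance, the normalization $m(\bar x,e)=e$ gives $\tilde x=\bar x$ and $\tilde e=e$. Hence $m(x,e)$ solves $F_{Y|X=x}(y)=F_{Y|X=\tilde x}(\tilde e)$.

Her other variants of the model lead to the same equation with subvectors of $X$ as conditioning variables. Let $W_1$ and $W_2$ therefore be subvectors of $X$, of dimensions $d_1$ and $d_2$, and let $d=\max\{d_1,d_2\}$. Fix values $w_1,w_2$ and a number $\tilde e$. Let $f$ be the density of $(Y,X)$, and let $f_j$ be the marginal density of $(Y,W_j)$. For $j=1,2$, put

$$g_j(y)=f_j(y,w_j),\qquad p_j=\int g_j,\qquad F_j(y)=\frac1{p_j}\int_{-\infty}^y g_j. \tag{2.1}$$

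Thus $F_j$ is the distribution function of $Y$ given $W_j=w_j$. The quantity to be estimated is the solution $n$ of

$$F_2(n)=F_1(\tilde e). \tag{2.2}$$

In Matzkin's notation, $(W_1,w_1)=(\widetilde W,\tilde w)$, $(W_2,w_2)=(W,w)$ and $n=n(w,e)$. We call the conditioning points *distinct* unless $W_1$ and $W_2$ are the same subvector and $w_1=w_2$.

## 3. Estimation of the Model

### 3.1. The estimators

Let $\{Y^i,X^i\}_{i=1}^N$ be the data, $\sigma=\sigma_N$ a bandwidth, and $K$ a kernel on $R^{1+L}$. Integrating $K$ over the coordinates of $X$ that are not in $W_j$ gives a kernel $K_j$ on $R^{1+d_j}$. Define

$$\hat g_j(y)=\frac1{N\sigma^{d_j+1}}\sum_{i=1}^N K_j\Big(\frac{y-Y^i}{\sigma},\frac{w_j-W_j^i}{\sigma}\Big),\qquad \bar g_j(y)=E\,\hat g_j(y).$$

Replacing $g_j$ in (2.1) by $\hat g_j$ defines $\hat p_j$ and $\hat F_j$. Replacing it by $\bar g_j$ defines $\bar p_j$ and $\bar F_j$. The estimator $\hat n$ is any measurably chosen solution of

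$$\hat F_2(\hat n)=\hat F_1(\tilde e). \tag{3.1}$$

If a denominator vanishes or there is no solution, the estimators may be given arbitrary values.

We use the following assumptions.

**Assumption 1:** The observations are i.i.d. with density $f$.

**Assumption 2:** The density $f$ has compact support and $s\ge2$ continuous derivatives on $R^{1+L}$.

**Assumption 3:** The kernel $K$ is bounded, measurable and compactly supported. Its integral is 1, and its moments of total degree $1,\dots,s-1$ are zero.

**Assumption 4:** $\sigma\to0$ and $\ln N/(N\sigma^{d+1})\to0$.

**Assumption 5:** $p_1>0$ and $p_2>0$.

**Assumption 6:** The number $n$ satisfies (2.2), and $g_2(n)>0$.

Since $g_2$ is continuous and nonnegative, Assumption 6 implies that $n$ is the only solution of (2.2) and that $0<F_2(n)<1$.

Throughout, $N$ is large enough that $\sigma\le1$, and $C$ denotes constants that do not depend on $N$ or $y$. By the routine calculation in Appendix B, there is a fixed compact interval $J$ outside which $g_j$, $\bar g_j$ and, almost surely, $\hat g_j$ vanish. Moreover, for all $y$,

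$$|\bar g_j(y)-g_j(y)|\le C\sigma^s,\qquad \operatorname{Var}\hat g_j(y)\le \frac{C}{N\sigma^{d+1}}. \tag{3.2}$$

### 3.2. An inequality for the integrated error

**Lemma 1:** *Let Assumptions 1–4 hold, and fix $j$ and $c\in R$. There are random variables $R_N=o_p(1)$ such that, almost surely,*

$$\Big|\int_c^y(\hat g_j-g_j)\Big|\le R_N\Big(|y-c|+\frac1N\Big)\qquad\text{for all }y\in R.$$

**Proof of Lemma 1:** Put

$$\omega(t)=|t-c|+\frac1N,\qquad Q_N=\int_J\frac{(\hat g_j-\bar g_j)^2}{\omega}.$$

The integral of $\omega$ over the interval between $c$ and $y$ is at most $\omega(y)^2$. Hence, by Cauchy–Schwarz,

$$\Big|\int_c^y(\hat g_j-\bar g_j)\Big|\le Q_N^{1/2}\,\omega(y).$$

By (3.2) and Assumption 4,

$$E\,Q_N\le\frac{C}{N\sigma^{d+1}}\int_J\frac{dt}{|t-c|+1/N}=O\Big(\frac{\ln N}{N\sigma^{d+1}}\Big)\to0.$$

The bias bound in (3.2) now shows that $R_N=Q_N^{1/2}+C\sigma^s$ has the required properties. ∎

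### 3.3. Asymptotic properties

The first theorem concerns the estimated distribution functions, and so covers the estimators of the distribution of $\varepsilon$. Let

$$\kappa_j=\int\Big(\int K_j(u,z)\,du\Big)^2dz.$$

**Theorem 1:** *Let Assumptions 1–5 hold, and fix $y_1,y_2\in R$. Then, for $j=1,2$:*

*(i) $\hat p_j-p_j=o_p(1)$, $\sup_y|\hat F_j(y)-F_j(y)|=o_p(1)$, and $\sup_y|\bar F_j(y)-F_j(y)|=O(\sigma^s)$.*

*(ii) In distribution,*

$$Z_j:=\sqrt{N\sigma^{d_j}}\,\big(\hat F_j(y_j)-\bar F_j(y_j)\big)\to\mathcal N(0,v_j),\qquad v_j=\frac{\kappa_jF_j(y_j)(1-F_j(y_j))}{p_j}.$$

*If the conditioning points are distinct, the convergence is joint and the limits are independent.*

By (i), $\bar F_j$ may be replaced by $F_j$ in (ii) whenever $\sigma^s\sqrt{N\sigma^{d_j}}\to0$.

To state the main theorem, let $q=F_1(\tilde e)$, and let $\lambda=g_2(n)/p_2$ be the conditional density of $Y$ at $n$. Define

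$$V=\frac{q(1-q)}{\lambda^2}\sum_{j=1}^2\frac{\kappa_j\,1[d_j=d]}{p_j},\qquad \beta_N=\sqrt{N\sigma^d}\;\frac{\bar F_1(\tilde e)-\bar F_2(n)}{\lambda}.$$

The nonrandom sequence $\beta_N$ is the scaled smoothing bias.

**Theorem 2:** *Let Assumptions 1–6 hold.*

*(i) Equation (3.1) has a solution with probability tending to one, and $\hat n\to n$ in probability.*

*(ii) Suppose that the conditioning points are distinct. If $\beta_N\to\beta\in R$, then $\sqrt{N\sigma^d}(\hat n-n)\to\mathcal N(\beta,V)$ in distribution. Moreover,*

$$\sqrt{N\sigma^d}\,(\hat n-n)\to\mathcal N(0,V)\quad\text{in distribution} \tag{3.3}$$

*if and only if $\beta_N\to0$. In particular, (3.3) holds when $\sigma^s\sqrt{N\sigma^d}\to0$.*

*(iii) If the conditioning points are not distinct, then $\hat n-n=o_p(1/N)$.*

Both theorems are proved in Appendix A.

## 4. Comparison with the Original Statement

Assumptions 1–6 follow from Assumptions C.1–C.3, C.4′ and C.5′ in Matzkin (2001). Here we read her smoothness condition as holding on the whole space, as the Taylor expansions in her Appendix B require. Her Lipschitz condition on $K$ is not needed. Our $V$ is her $V_n$, in which a single symbol stands for the constants $\kappa_j$ with $d_j=d$.

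Her Theorem 2 asserts consistency and (3.3). Part (i) above gives consistency with no further condition. Since $V>0$, parts (ii) and (iii) give (3.3) in every case in which it is true under her assumptions. The printed statement needs two corrections, both of which can be found in her own proof.

First, the conditioning points must be distinct, by part (iii). Her proof supposes that $w\ne\tilde w$ when it computes the variance.

Second, Assumption C.4′ is printed with $\sigma^s\sqrt{N\sigma^{2d_j}}\to0$, whereas the lemma in her Appendix B requires the exponent $d_j$ in place of $2d_j$. With that exponent, part (ii) gives (3.3). The printed exponent is not enough, as the following example shows.

**Example.** Let $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent scalars with smooth, compactly supported densities. Let $f_\varepsilon$ equal a constant $\lambda>0$ near 0. Let $f_X$ be a positive constant near 0 and a positive multiple of $x$ near 1. Take $W_1=W_2=X$, $w_1=\tilde e=0$ and $w_2=1$, so that $n=1$. Use $s=2$, $\sigma=N^{-1/5}$, and $K(u,z)=k(u)k(z)$ with $k(u)=\max\{1-|u|,0\}$.

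All the printed assumptions hold. For small $\sigma$, we have $\bar F_1(0)=q$ and

$$\bar F_2(1)=\iint\big(q+\lambda\sigma(z-u)\big)(1-\sigma z)\,k(u)k(z)\,du\,dz=q-\frac{\lambda\sigma^2}{6}.$$

Hence $\beta_N=1/6$ for large $N$, and the limit is $\mathcal N(1/6,V)$.

These remarks concern the 2001 working paper. We have not compared them with the journal version, Matzkin (2003), and claim no priority for the corrections.

## 5. Summary

We have proved that Matzkin's estimator is consistent under her assumptions, and that it has her normal limit exactly when the conditioning points are distinct and the scaled bias vanishes. The argument covers kernels of every order and every choice of solution. Its uniform control of the estimation error comes entirely from Lemma 1, which needs only pointwise moments and the Cauchy–Schwarz inequality.

## Appendix A

We use the following case of the Lindeberg–Feller theorem (van der Vaart (1998), Proposition 2.27). For each $N$, let $U^1,\dots,U^N$ be i.i.d. random vectors with mean zero. Suppose that their covariance matrix converges to $\Sigma$ and that their norms are bounded by constants of order $o(\sqrt N)$. Then $N^{-1/2}\sum_iU^i\to\mathcal N(0,\Sigma)$ in distribution.

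**Proof of Theorem 1:** (i) Apply Lemma 1 with $c$ equal to the left endpoint of $J$. Since the integrand vanishes outside $J$,

$$\sup_y\Big|\int_{-\infty}^y(\hat g_j-g_j)\Big|\le R_N(|J|+1)=o_p(1).$$

By (3.2), the same supremum with $\bar g_j$ in place of $\hat g_j$ is $O(\sigma^s)$. In particular, $\hat p_j-p_j=o_p(1)$ and $\bar p_j-p_j=O(\sigma^s)$. Since $p_j>0$, taking ratios proves (i).

(ii) By definition,

$$\hat p_jZ_j=\sqrt{N\sigma^{d_j}}\int\big(1[y\le y_j]-\bar F_j(y_j)\big)\,\hat g_j(y)\,dy=\frac1{\sqrt N}\sum_{i=1}^NU_j^i,$$

where $U_j^i$ is the value at the $i$th observation of

$$U_j=\sigma^{-d_j/2}\int\big(1[Y+\sigma u\le y_j]-\bar F_j(y_j)\big)\,K_j\Big(u,\frac{w_j-W_j}{\sigma}\Big)\,du.$$

The definition of $\bar F_j$ gives $EU_j=0$. Since $K_j$ is bounded and compactly supported,

$$|U_j|\le C\sigma^{-d_j/2}\,1[B_j],\qquad B_j=\{\|W_j-w_j\|\le C\sigma\}. \tag{A.1}$$

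This bound is $o(\sqrt N)$ by Assumption 4. A change of variables and bounded convergence give

$$\begin{aligned}
EU_j^2&=\iint\Big[\int\big(1[y+\sigma u\le y_j]-\bar F_j(y_j)\big)K_j(u,z)\,du\Big]^2f_j(y,w_j-\sigma z)\,dy\,dz\\
&\to\kappa_j\int\big(1[y\le y_j]-F_j(y_j)\big)^2g_j(y)\,dy=p_j^2v_j.
\end{aligned}$$

Now suppose that the conditioning points are distinct. If $W_1$ and $W_2$ are the same subvector, then $B_1$ and $B_2$ are disjoint for small $\sigma$, so $U_1U_2=0$. Otherwise, the two subvectors together involve $r>(d_1+d_2)/2$ coordinates of $X$. These coordinates have a bounded joint density, so $\Pr(B_1\cap B_2)\le C\sigma^r$. By (A.1),

$$E|U_1U_2|\le C\sigma^{r-(d_1+d_2)/2}\to0.$$

The Lindeberg–Feller theorem therefore applies to each $U_j$. For distinct points it also applies to $(U_1,U_2)$, with a diagonal limiting covariance matrix. Dividing by $\hat p_j=p_j+o_p(1)$ proves (ii). ∎

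**Proof of Theorem 2:** (i) By Theorem 1(i), with probability tending to one, $\hat p_1,\hat p_2>0$ and $0<\hat F_1(\tilde e)<1$. We work on this event. The function $\hat F_2$ is continuous, equals 0 to the left of $J$, and equals 1 to the right of $J$. So (3.1) has a solution, and all its solutions lie in $J$.

Let $T_N=\hat F_1(\tilde e)-\hat F_2(n)$, which is $o_p(1)$ by (2.2) and Theorem 1(i). Let

$$A(y)=\int_0^1g_2\big(n+t(y-n)\big)\,dt$$

be the average of $g_2$ between $n$ and $y$. Because $g_2$ is continuous, nonnegative, and positive at $n$, the function $A$ is continuous and everywhere positive. Hence $\min_JA>0$.

By (3.1) and Lemma 1 with $c=n$,

$$\hat p_2T_N=\int_n^{\hat n}\hat g_2=A(\hat n)(\hat n-n)+\theta_N\Big(|\hat n-n|+\frac1N\Big),$$

where $|\theta_N|\le R_N=o_p(1)$. Solving for $\hat n-n$ gives

$$\hat n-n=\frac{\hat p_2T_N-\theta_N/N}{A(\hat n)+\theta_N\operatorname{sgn}(\hat n-n)}, \tag{A.2}$$

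where the denominator exceeds $\frac12\min_JA$ with probability tending to one. The numerator is $o_p(1)$, which proves (i).

(ii) By (i), the denominator in (A.2) converges in probability to $A(n)=g_2(n)$. Thus

$$\hat n-n=(1+o_p(1))\,\frac{T_N}{\lambda}+o_p(1/N). \tag{A.3}$$

Take $y_1=\tilde e$ and $y_2=n$ in Theorem 1. Then

$$\sqrt{N\sigma^d}\,\frac{T_N}{\lambda}=\beta_N+S_N,\qquad S_N=\frac{\sigma^{(d-d_1)/2}Z_1-\sigma^{(d-d_2)/2}Z_2}{\lambda}.$$

For distinct conditioning points, $S_N\to\mathcal N(0,V)$ in distribution. By (A.3),

$$\sqrt{N\sigma^d}\,(\hat n-n)=(1+o_p(1))\,\beta_N+S_N+o_p(1).$$

If $\beta_N\to\beta$, the limit is therefore $\mathcal N(\beta,V)$. Conversely, if (3.3) holds, the last display shows that $\beta_N$ is bounded. Each of its subsequential limits $\beta$ satisfies $\mathcal N(\beta,V)=\mathcal N(0,V)$, so $\beta_N\to0$. Finally, (2.2) and Theorem 1(i) give $\beta_N=O(\sigma^s\sqrt{N\sigma^d})$.

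(iii) The derivation of (A.3) did not use distinctness. If the conditioning points coincide, then $\hat F_1=\hat F_2$, and $n=\tilde e$ by the uniqueness of the solution of (2.2). Hence $T_N=0$, and (A.3) gives the result. ∎

## Appendix B

The following standard facts were used in Section 3.

**Lemma 2:** *Let Assumptions 1–3 hold, with $\sigma\le1$. There is a compact interval $J$, independent of $N$, outside which $g_j$, $\bar g_j$ and, almost surely, $\hat g_j$ vanish. Moreover, (3.2) holds.*

**Proof of Lemma 2:** The first claim holds because $Y$ is bounded and $K_j$ has compact support. Integrating out coordinates preserves the properties in Assumptions 2 and 3, so $f_j$ and $K_j$ have them too. Now

$$\bar g_j(y)=\iint K_j(u,z)\,f_j(y-\sigma u,w_j-\sigma z)\,du\,dz.$$

Expand $f_j$ around $(y,w_j)$ by Taylor's theorem. The constant term contributes $g_j(y)$, and the terms of degrees $1,\dots,s-1$ integrate to zero. The remainder is at most $C\sigma^s$ on the support of $K_j$, because the derivatives of order $s$ are bounded. This gives the bias bound. By independence,

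$$\operatorname{Var}\hat g_j(y)\le\frac1{N\sigma^{d_j+1}}\iint K_j(u,z)^2f_j(y-\sigma u,w_j-\sigma z)\,du\,dz\le\frac C{N\sigma^{d+1}}.\qquad∎$$

## References

AÏT-SAHALIA, Y. (1994) "The Delta and Bootstrap Methods for Nonlinear Functionals of Nonparametric Kernel Estimators Based on Dependent Multivariate Data," mimeo.

BERLINET, A., A. GANNOUN and E. MATZNER-LØBER (2001) "Asymptotic Normality of Convergent Estimates of Conditional Quantiles," *Statistics*, 35, 139–169.

DABO-NIANG, S. and B. THIAM (2010) "Robust Quantile Estimation and Prediction for Spatial Processes," arXiv:1001.4425.

HUBER, P.J. (1967) "The Behavior of Maximum Likelihood Estimates under Nonstandard Conditions," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 221–233.

MATZKIN, R.L. (2001) "Nonparametric Estimation of Nonadditive Random Functions," Documento de Trabajo 38, Departamento de Economía, Universidad de San Andrés.

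MATZKIN, R.L. (2003) "Nonparametric Estimation of Nonadditive Random Functions," *Econometrica*, 71, 1339–1375.

MERAI, M.E. (2026) "Asymptotic Distribution and Variance Reduction of Recursive Kernel Conditional Distribution and Quantile Estimators," arXiv:2612.45648.

NEWEY, W.K. (1994) "Kernel Estimation of Partial Means and a General Variance Estimator," *Econometric Theory*, 10, 233–253.

PAKES, A. and D. POLLARD (1989) "Simulation and the Asymptotics of Optimization Estimators," *Econometrica*, 57, 1027–1057.

SAMANTA, M. (1989) "Non-parametric Estimation of Conditional Quantiles," *Statistics and Probability Letters*, 7, 407–412.

SERFLING, R.J. (1980) *Approximation Theorems of Mathematical Statistics*, Wiley.

van der VAART, A.W. (1998) *Asymptotic Statistics*, Cambridge University Press.
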